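\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Lc{\mathcal{L}}
\def\Sc{\mathcal{S}}
\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\newcommand{\av}[2]{\langle #1,#2\rangle}

\title{Policy Iteration without the Curse of Dimensionality\\ for Discounted and Ergodic Control of Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an entropy-regularized drift control problem on an infinite horizon, we prove that the limit of the policy iteration algorithm (PIA) can be simulated exactly. Finitely many noisy observations of the drift and the reward suffice to draw an action from the optimal relaxed control at a given state, and to form a bounded unbiased estimate of the optimal value. For a constant diffusion coefficient, the expected cost is independent of the dimension at every positive discount rate. For mean-reverting dynamics, it is independent of the discount rate as well, and the ergodic problem is included. The main obstacle is policy evaluation, where the usual stochastic weights grow exponentially in time. We avoid them by replacing the drift with small jumps and removing the resulting error through a convergent random series. Lowering the temperature then yields a dimension-free polynomial algorithm for unregularized problems with finitely many actions. An example shows that, without entropy, the Monte Carlo rate cannot hold uniformly in the dimension.
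\end{abstract}

\textbf{MSC (2020):} 93E20, 65C05, 60H30, 68Q25
\smallskip

\textbf{Keywords:} entropy regularization, policy iteration algorithm, curse of dimensionality, ergodic control, exact simulation.

\section{Introduction}
A {\it policy iteration algorithm} (PIA) alternates between computing the value of a policy and acting greedily with respect to that value. For a controlled diffusion, the first step is a linear partial differential equation on the whole state space, and a convergence theorem for the PIA takes its solution as given. In reinforcement learning (RL), however, the state may have very many coordinates and the model is seen only through noisy samples. One therefore wants to know what it costs to obtain the limit.

Entropy regularization was brought to diffusions by Wang et al.\ \cite{WZZ} as a model of exploration in RL. Huang et al.\ \cite{HWZ} prove that the associated PIA converges on an infinite horizon when the drift is controlled. Their motivation is that an agent who does not know the model cannot simply solve the Hamilton--Jacobi--Bellman (HJB) equation. Rates of convergence are obtained by Ma et al.\ \cite{MWZ} and Tran et al.\ \cite{TWZ}, and controlled diffusion coefficients have lately been treated by Miao \cite{Miao} and Deng et al.\ \cite{DWYZ}. On a finite horizon, Jiao et al.\ \cite{Jiao} track the propagation of errors made in the two steps, and Ma et al.\ \cite{MWZZ} design a PIA for unknown drifts and rewards.

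The cost of solving HJB equations in high dimension has a literature of its own. On a finite horizon, Hutzenthaler et al.\ \cite{HJK} show that multilevel Picard approximations reach accuracy $\eps$ at a cost polynomial in the dimension and in $1/\eps$, for a class of gradient-dependent nonlinearities. The recent preprint \cite{RLP} obtains polynomial cost for classes of parabolic HJB equations. Much less is known on an infinite horizon. Beck et al.\ \cite{BGJ} treat elliptic equations whose nonlinearity does not involve the gradient and is dominated by the discount rate. Branching diffusions give unbiased estimates, but under smallness conditions; see Henry-Labord\`ere et al.\ \cite{HOTTW} and Agarwal and Claisse \cite{AC}. The difficulty is already present for a fixed policy. A drift of size $B$ is usually accounted for by Girsanov or signed weights, whose moments grow like $e^{CB^2t}$, and only a large discount rate offsets this growth.

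In discrete time, Kearns et al.\ \cite{KMN} show that the optimal value at one state can be estimated at a cost that does not depend on the state space. Grill et al.\ \cite{Grill} reach the cost $\eps^{-4}$, up to logarithms, by using the quadratic remainder in the linearization of the regularized Bellman operator. Further polynomial bounds are due to Beck et al.\ \cite{BJKK} and Meunier et al.\ \cite{MRZ}. Such bounds do not survive the passage to continuous time, in which the discount factor tends to one and the temperature per step tends to zero. Also, a policy in discrete time is evaluated by simply running it. For a diffusion, one needs the {\it gradient} of the value of a process whose drift can be sampled at finitely many points only.

In this paper, we show that the optimal relaxed control of a drift-controlled diffusion can be sampled {\it exactly} at finite expected cost, and that the optimal value has a bounded unbiased estimator (Theorem~\ref{thm:main}). Accuracy $\eps$ is thus reached at the optimal Monte Carlo cost $O(\eps^{-2})$. The drift and the reward are merely bounded and measurable, they are observed with noise, and the action space is arbitrary. For a constant diffusion coefficient, the cost does not depend on the dimension, however small the discount rate is. For mean-reverting dynamics, it depends on neither the dimension nor the discount rate, and the latter may be zero. To the best of our knowledge, not even a polynomial bound was available in either situation.

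The main new ingredient is a probabilistic representation for the linear evaluation equation (Proposition~\ref{prop:linear}). We replace the drift by small jumps at the times of a fast Poisson clock. The resulting process needs no weights, so it can be run for a long time. The error of this replacement is controlled by the modulus of continuity of the unknown gradient. We express that modulus through the uncontrolled semigroup at two fixed short times, and arrive at a Neumann series that can be summed without bias. In the mean-reverting case, a weighted reflection coupling takes over the role of the discount. The nonlinear problem is then solved by combining known devices. As the PIA is Newton's method \cite{PB}, its increments have estimators whose bounds are squared at each step, while their costs grow only geometrically. This is in the spirit of \cite{Grill}, and it allows the entire iteration to be summed.

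We also determine what the entropy contributes. In general, the cost is exponential in the inverse temperature, and necessarily so (Remark~\ref{rem:sharp}). It drops to a quasi-polynomial under the conditions that \cite{HWZ} uses to contain the growth of the entropy, and to a polynomial for finitely many actions (Theorem~\ref{thm:anneal} and Corollary~\ref{cor:anneal}). The latter gives a dimension-free polynomial algorithm for {\it unregularized} discounted and ergodic problems. On the other hand, without entropy and with a cube of actions, the exponent of $1/\eps$ must grow at least linearly in the inverse discount rate (Proposition~\ref{prop:lower}).

Our results have three limitations. The diffusion coefficient is known and uncontrolled. The model may be observed at states of the agent's choice. Finally, the constants are large, and we do not propose the procedures as practical solvers.

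The paper proceeds as follows. Section~\ref{sec:setup} describes the control problem, the PIA, and the way cost is counted. Section~\ref{sec:linear} is devoted to policy evaluation. Section~\ref{sec:main} sums the PIA, proves the main theorem, and studies low temperatures. Section~\ref{sec:example} presents the example without entropy. The coupling argument is given in the appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $D$, $D^2$ for the gradient and Hessian in the state variable. The action space is a standard Borel probability space $(U,\mu)$. A {\it policy} is a Borel function $\pi\ge0$ on $\R^d\times U$ with $\int\pi(x,u)\mu(du)=1$ for all $x$, and $\one$ is the constant policy. For bounded Borel $f,h$ on $\R^d\times U$, set
\[
\av{\pi}{f}(x):=\int_U f(x,u)\pi(x,u)\mu(du),\qquad \pi[h]:=\frac{\pi e^h}{\av{\pi}{e^h}}.
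\]

\section{The Setup and Preliminaries}\label{sec:setup}
Let $b:\R^d\times U\to\R^d$ and $r:\R^d\times U\to\R$ be Borel, with $|b|\le B$ and $|r|\le R$ for some $B,R>0$. A {\it relaxed control} is a progressively measurable process $(\pi_t)$ of $\mu$-densities, together with a weak solution of
\[
dX_t=\Big(b_0(X_t)+\int_U b(X_t,u)\pi_t(u)\mu(du)\Big)dt+\sigma(X_t)\,dW_t,\qquad X_0=x.
\]
At temperature $\lambda>0$, it earns the reward rate $F_t:=\int_U(r(X_t,u)-\lambda\ln\pi_t(u))\pi_t(u)\mu(du)\le R$. Its normalized value is
\begin{equation}\label{value}
V^\pi(x):=\E\int_0^\infty\rho e^{-\rho t}F_t\,dt\quad\hbox{if }\rho>0,\qquad
V^\pi(x):=\limsup_{T\to\infty}\frac1T\,\E\int_0^TF_t\,dt\quad\hbox{if }\rho=0,
\end{equation}
and $V^*:=\sup_\pi V^\pi$. Up to an affine change of the value, the problem in \cite{HWZ} is the case where $\rho>0$, $b_0=0$, and $\mu$ is normalized Lebesgue measure.

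Let $A:=b_0\cdot D+\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$ be the generator of the uncontrolled diffusion. Its semigroup is $P_t$ and its resolvent is $G_\kappa:=\int_0^\infty e^{-\kappa t}P_t\,dt$. The following is assumed throughout.

\begin{Assumption}\label{ass}
The functions $b_0$ and $\sigma$ are Lipschitz, and $\sigma\sigma^\top$ is bounded and uniformly elliptic. The operator $P_t$ has a density $p_t(x,y)$ that may be differentiated twice in $x$ under the integral sign, and
\begin{equation}\label{smoothing}
\int|z\cdot Dp_t(x,y)|\,dy\le c_0t^{-1/2},\qquad \int|z'\cdot D^2p_t(x,y)z|\,dy\le c_0t^{-1}
\end{equation}
for all $x\in\R^d$, $0<t\le1$, and $|z|,|z'|\le1$. Moreover, one of the following holds:
\begin{itemize}
\item[{\rm(D)}] $\rho>0$;
\item[{\rm(M)}] $\rho\ge0$, $\sigma=I$, and $b_0(x)=-\alpha x$ for some $\alpha>0$.
\end{itemize}
\end{Assumption}

\noindent{\bf Convention.} The letters $C,C_0,C_1$ denote constants, at least one, that depend {\it only} on $(c_0,B,\rho)$ in case (D) and {\it only} on $(\alpha,B)$ in case (M). The value of $C$ may change from line to line.

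\begin{Remark}
If $b_0=0$, then \eqref{smoothing} follows from the first sentence of Assumption~\ref{ass} and the classical Gaussian bounds \cite[Section IV.13]{LSU}, with $c_0$ possibly depending on $d$. The setting of \cite{HWZ} is therefore covered. If $b_0=0$ and $\sigma$ is constant with $\sigma\sigma^\top\ge I$, or if {\rm(M)} holds, then differentiating the Gaussian density gives $c_0=2$ in every dimension.
\end{Remark}

\subsection{Policy Iteration Algorithm}
Let $\Wc$ be the space of $w\in C^1(\R^d)$ that have a bounded gradient and lie in $W^{2,p}_{\rm loc}$ for all $p<\infty$. If $\rho>0$, we also require $w$ to be bounded, and set $\bar w:=0$. If $\rho=0$, an element of $\Wc$ is such a function $w$ together with a constant $\bar w\in\R$. Put
\[
\Lc w:=\rho w+\bar w-Aw.
\]
Equations involving $\Lc$ hold almost everywhere. We use the It\^o--Krylov formula \cite[Section 2.10]{Krylov} and the $W^{2,p}$ theory in \cite[Chapter 9]{GT}. In particular, for bounded Borel $f$ and $\kappa>0$, the function $G_\kappa f$ lies in $W^{2,p}_{\rm loc}$ and solves $(\kappa-A)G_\kappa f=f$. Every policy defines a relaxed control by Girsanov's theorem.

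With $H(q):=\lambda\ln\av{\one}{e^{q/\lambda}}$ and $\Gamma(q):=\one[q/\lambda]$, the HJB equation reads
\begin{equation}\label{HJB}
\Lc v=H(r+b\cdot Dv).
\end{equation}
Let $\nu_x$ be the probability measure $\rho G_\rho(x,\cdot)$ if $\rho>0$, and the Gaussian invariant law of $P_t$ if $\rho=0$.

\begin{Lemma}\label{lem:verify}
Let $v\in\Wc$ solve \eqref{HJB}, and set $q^*:=r+b\cdot Dv$. Then $\pi^*:=\Gamma(q^*)$ is optimal, and
\[
V^*(x)=\rho v(x)+\bar v=\int H(q^*)\,d\nu_x.
\]
\end{Lemma}

\begin{proof}
Every density $\pi$ satisfies $\av{\pi}{q^*-\lambda\ln\pi}\le H(q^*)$, with equality for $\pi^*$. Along any relaxed control, the It\^o--Krylov formula therefore gives
\[
\E\int_0^Te^{-\rho t}(F_t-\bar v)\,dt\le v(x)-e^{-\rho T}\E v(X_T),
\]
with equality for $\pi^*$. Now let $T\to\infty$. If $\rho=0$, first divide by $T$ and note that $\sup_T\E|X_T|<\infty$. The last identity follows in the same way along the uncontrolled diffusion, as $P_t(x,\cdot)\to\nu_x$ in total variation when $\rho=0$.
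\end{proof}

Starting from $v^0=0$, the PIA of \cite{HWZ} sets $q^n:=r+b\cdot Dv^n$ and $\pi_n:=\Gamma(q^n)$, and evaluates this policy by solving $\Lc v^{n+1}=\av{\pi_n}{q^{n+1}-\lambda\ln\pi_n}$. We will use it in incremental form. Let $w_n:=v^{n+1}-v^n$, and let $g_n:=H(q^n)-\Lc v^n$ be the residual. Since $\lambda\ln\pi_n=q^n-H(q^n)$, the PIA becomes
\begin{equation}\label{PIA}
\begin{gathered}
\Lc w_n=\av{\pi_n}{b}\cdot Dw_n+g_n,\qquad h_n:=b\cdot Dw_n/\lambda,\\
\pi_{n+1}=\pi_n[h_n],\qquad g_{n+1}=\lambda\big(\ln\av{\pi_n}{e^{h_n}}-\av{\pi_n}{h_n}\big).
\end{gathered}
\end{equation}
This recursion can be started from any pair $(\pi_0,g_0)$.

\subsection{Observations and Their Cost}
The agent knows $b_0$, $\sigma$, $\mu$, and the constants above, but not $b$ or $r$. At any $(x,u)$, the agent can make an {\it observation}. This is a random pair $(\tilde b,\tilde r)$, freshly drawn from a fixed kernel, such that
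\[
\E\tilde b=b(x,u),\qquad\E\tilde r=r(x,u),\qquad|\tilde b|\le B,\qquad|\tilde r|\le R.
\]
Exact evaluations of $b$ and $r$ are a special case. A {\it procedure} is a randomized algorithm whose steps are observations, draws from known laws, and evaluations of known functions. Its {\it cost} is the supremum over all inputs of the expected number of steps. Bounds on the cost are always taken to be at least one. By Wald's identity, a random number $N$ of successive calls to a procedure of cost $K$ takes at most $K\,\E N$ steps on average.

\begin{Remark}
For a general $\sigma$, the known laws involve $p_t$ and its derivatives, and the cost should be read as a bound on the number of observations. For $\sigma=I$ and $b_0(x)=-\alpha x$ with $\alpha\ge0$, all our procedures are explicit. Each step then amounts to $O(d)$ scalar operations and Gaussian draws, besides an observation, a draw from $\mu$, or the sampling and normalization of an explicit density in at most two variables.
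\end{Remark}

Let $T$ be a linear operator from bounded Borel functions on a space $E'$ to those on a space $E$. We write $T\in\Sc(M,K)$ if a procedure of cost at most $K$ turns each $y\in E$ into a random pair $(\omega,Y)\in[-M,M]\times E'$ such that
\[
Tf(y)=\E[\omega f(Y)]\quad\hbox{for all bounded Borel }f.
\]
We call $M$ a {\it size} of $T$; it bounds the operator norm. Three cases deserve mention.
\begin{itemize}
\item A function is an operator for which $E'$ is a single point. Thus $f\in\Sc(M,K)$ means that $f(y)$ has an unbiased estimator bounded by $M$. If the estimator is $\{0,1\}$-valued, we call it a {\it coin} for $f$.
\item A policy is identified with the operator $\av{\pi}{\cdot}$. Thus $\pi\in\Sc(1,K)$ means that $\pi(x,\cdot)$ can be sampled exactly, because $\E\omega=1$ forces $\omega=1$.
\item We identify $Dw$ with the function $(x,z)\mapsto z\cdot Dw(x)$, $|z|\le1$. If $Dw\in\Sc(M,K)$, then taking $z=\tilde b/B$ shows that $b\cdot Dw\in\Sc(BM,CK)$.
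\end{itemize}

\subsection{Two Basic Lemmas}
The first lemma records how sizes and costs combine. Part (iii) is the random choice of a term that underlies unbiased multilevel estimators; see Rhee and Glynn \cite{RG}.

\begin{Lemma}\label{lem:algebra}
\begin{enumerate}[\normalfont(i)]
\item A known signed kernel of total variation at most $M$ belongs to $\Sc(M,C)$.
\item If $T\in\Sc(M,K)$ and $T'\in\Sc(M',K')$, then $TT'\in\Sc(MM',K+K'+1)$.
\item Let $T_s\in\Sc(M_s,K_s)$ through one procedure that takes $s$ as a further input. If $\varsigma$ is a known measure and $M:=\int M_s\,\varsigma(ds)\in(0,\infty)$, then
$\int T_s\,\varsigma(ds)\in\Sc\big(M,\,CM^{-1}\int M_sK_s\,\varsigma(ds)\big)$.
\item If $T\in\Sc(M,K)$ with $M<1$ and $E=E'$, then $(I-T)^{-1}\in\Sc\big(\frac1{1-M},\frac{CK}{1-M}\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), draw $Y$ from the normalized total variation measure, and let $\omega$ be the total variation times the sign at $Y$. For (ii), run the second procedure from the point returned by the first, and multiply the weights. For (iii), draw $s$ from $M_s\varsigma(ds)/M$, run the procedure for $T_s$, and multiply its weight by $M/M_s$. Part (iv) is (iii) applied to $\sum_nT^n$.
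\end{proof}

The second lemma covers the nonlinear operations in \eqref{PIA}. Its first two parts are the exponential Bernoulli race of Dughmi et al.\ \cite{DHKN}, and the third is path sampling as in Gelman and Meng \cite{GM}.

\begin{Lemma}\label{lem:exp}
Let $\pi\in\Sc(1,K)$ be a policy and $h\in\Sc(M,K)$ a function. With $K':=Ce^{3M}K$,
\begin{enumerate}[\normalfont(i)]
\item there is a coin for $e^{h-M}$ of cost $C(1+M)K$;
\item $\pi[h]\in\Sc(1,K')$;
\item $\ln\av{\pi}{e^h}\in\Sc(M,K')$ and $\ln\av{\pi}{e^h}-\av{\pi}{h}\in\Sc(M^2,K')$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Given an estimate $\xi$ of $h$, declare success with probability $(1+\xi/M)/2$. Repeat this independently a Poisson number of times, with mean $2M$. All trials succeed with probability $e^{h-M}$, which proves (i). For (ii), draw actions from $\pi(x,\cdot)$ until one is accepted by this coin. At most $e^{2M}$ draws are needed on average.

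For (iii), Taylor's formula for $s\mapsto\ln\av{\pi}{e^{sh}}$ gives
\[
\ln\av{\pi}{e^h}=\int_0^1\av{\pi[sh]}{h}\,ds=\av{\pi}{h}+\int_0^1(1-s)\operatorname{Var}_{\pi[sh]}(h)\,ds.
\]
The first claim follows from the first equality and (ii). For the second claim, draw $s$ with density $2(1-s)$, and draw $u,u'$ independently from $\pi[sh](x,\cdot)$. Take independent estimates $\xi_1,\xi_2$ of $h(x,u)$ and $\xi_1',\xi_2'$ of $h(x,u')$. Then $\frac14(\xi_1-\xi_1')(\xi_2-\xi_2')$ is bounded by $M^2$, and its mean is the last integral above.
\end{proof}

\section{Value Functions for Sampled Policies}\label{sec:linear}
Fix a policy $\pi\in\Sc(1,K)$ and set $\hat b:=\av{\pi}{b}$. In this section, we represent the gradient of a solution to
\begin{equation}\label{linear}
\Lc w=\hat b\cdot Dw+g.
\end{equation}
The obvious approach is to expand in powers of $\hat b\cdot DG_\rho$. For Brownian motion this operator has size of order $B/\sqrt\rho$, so the expansion is available only for large $\rho$.

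We expand around a different process. Let $\beta=\beta(x)$ be the random vector obtained by drawing $u$ from $\pi(x,\cdot)$ and observing the drift at $(x,u)$. Then $|\beta|\le B$ and $\E\beta(x)=\hat b(x)$. For $\gamma\ge1$, define
\[
J\phi(x):=\E\,\phi\big(x+\beta(x)/\gamma\big),
\]
so that $J\in\Sc(1,CK)$. The operator $A+\gamma(J-I)$ generates the process that follows the uncontrolled diffusion and jumps by $\beta/\gamma$ at rate $\gamma$. The point of the next lemma is that the sizes do not depend on $\gamma$.

\begin{Lemma}\label{lem:jump}
For $\gamma\ge1$ and $0<t\le1$, there are operators $T^1_t\in\Sc(C_1t^{-1/2},C_1\gamma K)$ and $T^2_t\in\Sc(C_1t^{-1},C_1\gamma K)$ with the following property. If $w\in\Wc$ and a bounded Borel function $k$ satisfy
\begin{equation}\label{jump}
\Lc w=\gamma(Jw-w)+k,
\end{equation}
then, for all $x\in\R^d$ and $|z|,|z'|\le1$,
\[
z\cdot DP_tw(x)=T^1_tk(x,z),\qquad z'\cdot D^2P_tw(x)z=T^2_tk(x,z,z').
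\]
\end{Lemma}

\begin{proof}
Set $\Pi:=\gamma G_{\rho+\gamma}$, a known kernel of mass $\gamma/(\rho+\gamma)$. By \eqref{jump} and the It\^o--Krylov formula,
\begin{equation}\label{renewal}
w=\Pi Jw+\gamma^{-1}\Pi(k-\bar w).
\end{equation}
In case (D), $w$ is bounded and $\bar w=0$, so that $w=\gamma^{-1}(I-\Pi J)^{-1}\Pi k$. By Lemma~\ref{lem:algebra}, the operator acting on $k$ has size $1/\rho$ and cost $C(1+\gamma/\rho)K$. It remains to compose it with the kernels in \eqref{smoothing}. Case (M) is treated in Appendix~\ref{app}.
\end{proof}

We now remove the error made by replacing the drift with jumps.

\begin{Proposition}\label{prop:linear}
For every bounded Borel $g$, equation \eqref{linear} has a solution $w\in\Wc$ with $\|\rho w+\bar w\|\le\|g\|$. Moreover, there is an operator $T\in\Sc(C,CK)$, independent of $g$, such that every solution in $\Wc$ satisfies $Dw=Tg$.
\end{Proposition}

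\begin{proof}
Step 1. Let $w\in\Wc$ be a solution. We derive a closed system for the two bounded functions
\[
f:=\hat b\cdot Dw+g,\qquad k:=f-\gamma(Jw-w).
\]
Note that $\Lc w=f$ and that \eqref{jump} holds. For $0<\tau\le1$, the It\^o--Krylov formula gives
\[
w=e^{-\rho\tau}P_\tau w+\int_0^\tau e^{-\rho t}P_t(f-\bar w)\,dt.
\]
Differentiating, we get for every $z\in\R^d$
\begin{equation}\label{duhamel}
z\cdot Dw=e^{-\rho\tau}z\cdot DP_\tau w+I^z_\tau f,\qquad\hbox{where}\quad I_\tau^z:=\int_0^\tau e^{-\rho t}z\cdot DP_t\,dt.
\end{equation}
By \eqref{smoothing}, $I_\tau^z\in\Sc(2c_0|z|\sqrt\tau,C)$. Take $z=\beta(x)$ in \eqref{duhamel}, average over $\beta$, and apply Lemma~\ref{lem:jump} to the first term. This yields
\begin{equation}\label{sys1}
f=g+S_1k+S_2f,\qquad S_1\in\Sc(C_1B\tau^{-1/2},C\gamma K),\quad S_2\in\Sc(2c_0B\sqrt\tau,CK).
\end{equation}

Next, the definition of $k$ and the fundamental theorem of calculus give
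\[
k(x)=g(x)-\E\int_0^1\beta\cdot\big(Dw(x+y_s)-Dw(x)\big)\,ds,\qquad y_s:=s\beta/\gamma.
\]
Use \eqref{duhamel} at both points, with a second time $\tau'\in(0,1]$ in place of $\tau$. The integrand becomes
\[
e^{-\rho\tau'}\int_0^1y_s\cdot D^2P_{\tau'}w(x+s'y_s)\beta\,ds'+I^\beta_{\tau'}f(x+y_s)-I^\beta_{\tau'}f(x).
\]
Since $|y_s|\le B/\gamma$, Lemma~\ref{lem:jump} now yields
\begin{equation}\label{sys2}
k=g+S_3k+S_4f,\qquad S_3\in\Sc\Big(\frac{C_1B^2}{\gamma\tau'},C\gamma K\Big),\quad S_4\in\Sc(4c_0B\sqrt{\tau'},CK).
\end{equation}
None of the operators $S_i$ depends on $w$ or $g$.

Step 2. Let $M_i$ be the size of $S_i$ displayed above. We choose the parameters in the order $\tau$, $\tau'$, $\gamma$, so that
\[
M_2\le\tfrac12,\qquad 2M_4M_1\le\tfrac14,\qquad M_3\le\tfrac14.
\]
This is possible because $C_1$ does not depend on $\gamma$. The choices depend only on $c_0$, $B$, and $C_1$. By Lemma~\ref{lem:algebra}, $S_5:=(I-S_2)^{-1}$ has size $2$, and \eqref{sys1} gives $f=S_5(g+S_1k)$. Substituting this in \eqref{sys2}, we find
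\[
k=(I+S_4S_5)g+(S_3+S_4S_5S_1)k.
\]
The last operator belongs to $\Sc(\frac12,CK)$. Another use of Lemma~\ref{lem:algebra} (iv) expresses $k$, and hence $f$, as the image of $g$ under an operator in $\Sc(C,CK)$. The same is then true of $z\cdot Dw=e^{-\rho\tau}T_\tau^1k(\cdot,z)+I_\tau^zf$.

Step 3. We prove existence. Let $\rho>0$. By \eqref{smoothing} and the semigroup property, there is $\kappa>\rho$ such that $\hat b\cdot DG_\kappa$ has norm at most $\frac12$. Then $\mathcal Rg:=G_\kappa(I-\hat b\cdot DG_\kappa)^{-1}g$ solves \eqref{linear} with $\kappa$ in place of $\rho$, and the It\^o--Krylov formula gives $\|\mathcal Rg\|\le\|g\|/\kappa$. Hence $w\mapsto\mathcal R(g+(\kappa-\rho)w)$ is a contraction. Its fixed point lies in $\Wc$, solves \eqref{linear}, and satisfies $\rho\|w\|\le\|g\|$.

If the discount rate is zero, we are in case (M). Let $w_\varrho$ be the solution for a discount rate $\varrho>0$. Step 2 gives $\|Dw_\varrho\|\le C\|g\|$ uniformly in $\varrho$. By the interior $W^{2,p}$ estimate, $w_\varrho-w_\varrho(0)$ converges in $C^1_{\rm loc}$ and weakly in $W^{2,p}_{\rm loc}$ along a sequence $\varrho\downarrow0$, and we may assume that $\varrho w_\varrho(0)$ converges too. The two limits form the required solution $(w,\bar w)$.
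\end{proof}

\begin{Remark}\label{rem:linear}
\begin{enumerate}[\normalfont(i)]
\item The sizes above do not involve $K$. The identities therefore give $\|Dw\|\le C\|g\|$ for every policy, whether or not it can be sampled.
\item Proposition~\ref{prop:linear} is of interest even without control. The closest earlier results appear to be the total variation estimate of Bencheikh and Jourdain \cite{BJ} for the Euler scheme with measurable drift, and the parametrix estimators of Bally and Kohatsu-Higa \cite{BKH}. The Euler scheme is biased, while the parametrix weights grow with the horizon.
\end{enumerate}
\end{Remark}

\section{Policy Improvement and Exact Sampling}\label{sec:main}
By Proposition~\ref{prop:linear}, we can fix $C_0$ so that the solution of \eqref{linear} satisfies
\begin{equation}\label{LS}
\pi\in\Sc(1,K),\quad g\in\Sc(M,K)\quad\Longrightarrow\quad Dw,\ b\cdot Dw\in\Sc(C_0M,C_0K).
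\end{equation}
We now pass from a single evaluation to the limit of the PIA.

\subsection{The Plan}
Given a policy $\pi$ and a bounded Borel function $g$, consider the {\it reduced equation} for $(\pi,g)$:
\begin{equation}\label{reduced}
\Lc w=\lambda\ln\av{\pi}{e^{b\cdot Dw/\lambda}}+g.
\end{equation}
For $(\pi,g)=(\Gamma(r),H(r))$, this is \eqref{HJB}. The identity $\av{\pi}{e^{h+h'}}=\av{\pi}{e^h}\av{\pi[h]}{e^{h'}}$ gives the following addition rule:
\begin{equation}\label{add}
\begin{gathered}
\hbox{if $w$ solves \eqref{reduced} for $(\pi,g)$ and $w'$ solves it for $(\pi[b\cdot Dw/\lambda],g')$,}\\
\hbox{then $w+w'$ solves it for $(\pi,g+g')$.}
\end{gathered}
\end{equation}
We will use this rule in three ways.
\begin{itemize}
\item[1.] If $g$ has small size, we add up all increments of the PIA (Step 1 of Proposition~\ref{prop:sum}).
\item[2.] For a general $g$, we introduce it in small portions and restart the PIA from the exact optimizer of the previous portion (Step 2 of Proposition~\ref{prop:sum}).
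\item[3.] To reach a low temperature, we halve $\lambda$ repeatedly and treat the change of entropy as a residual (Theorem~\ref{thm:anneal}).
\end{itemize}

\subsection{Summing the Iteration}

\begin{Proposition}\label{prop:sum}
Let $\pi\in\Sc(1,K)$ and $g\in\Sc(M,K)$ with $M>0$, and set $K':=e^{C(1+M/\lambda)}K$. Then \eqref{reduced} has a solution $w\in\Wc$ such that
\[
Dw,\ b\cdot Dw\in\Sc(2C_0M,K'),\qquad\pi[b\cdot Dw/\lambda]\in\Sc(1,K').
\]
\end{Proposition}

\begin{proof}
Step 1. Suppose that $M\le\lambda/(2C_0^2)$. Run \eqref{PIA} from $(\pi_0,g_0)=(\pi,g)$, using the solutions given by Proposition~\ref{prop:linear}. If $\rho=0$, normalize them by $w_n(0)=0$. Define $M_0:=M$ and $M_{n+1}:=C_0^2M_n^2/\lambda$. By induction,
\begin{equation}\label{double}
C_0^2M_n/\lambda\le2^{-2^n},\qquad M_n\le2^{1-2^n}M.
\end{equation}
Assume that $\pi_n\in\Sc(1,K_n)$ and $g_n\in\Sc(M_n,K_n)$. By \eqref{LS}, $h_n\in\Sc(C_0M_n/\lambda,CK_n)$, and this size is at most one. Lemma~\ref{lem:exp} then gives $\pi_{n+1}\in\Sc(1,CK_n)$ and $g_{n+1}\in\Sc(M_{n+1},CK_n)$, with $C$ independent of $n$. We may thus take $K_n=C^nK$, and a single recursive procedure serves for all $n$.

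We have $\|Dw_n\|\le C_0M_n$, $\|\rho w_n+\bar w_n\|\le M_n$, and $\|\Lc w_n\|\le CM_n$. By the interior $W^{2,p}$ estimate, the series $w:=\sum_nw_n$ converges in $W^{2,p}_{\rm loc}$ to an element of $\Wc$, and the series of gradients converges uniformly. According to \eqref{PIA}, $w_n$ solves \eqref{reduced} for $(\pi_n,g_n-g_{n+1})$. By \eqref{add}, $w_0+\dots+w_{n-1}$ solves it for $(\pi,g-g_n)$. As $\|g_n\|\to0$, the sum $w$ solves it for $(\pi,g)$.

By \eqref{double}, $M\le\sum_nM_n\le2M$. Lemma~\ref{lem:algebra} (iii) therefore shows that $Dw$ and $b\cdot Dw$ have size $2C_0M$ and cost at most
\[
C\sum_{n\ge0}\frac{M_n}{M}K_n\le CK\sum_{n\ge0}2^{1-2^n}C^n.
\]
The last series converges, so this cost is at most $CK$. Since $2C_0M/\lambda\le1$, Lemma~\ref{lem:exp} gives $\pi[b\cdot Dw/\lambda]\in\Sc(1,CK)$.

Step 2. In general, let $N:=\lceil2C_0^2M/\lambda\rceil$ and $\pi^{(0)}:=\pi$. For $j=0,\dots,N-1$, let $w^{(j)}$ be the solution given by Step 1 for $(\pi^{(j)},g/N)$, and put $\pi^{(j+1)}:=\pi^{(j)}[b\cdot Dw^{(j)}/\lambda]$. Each stage multiplies the cost by at most $C$, and both $Dw^{(j)}$ and $b\cdot Dw^{(j)}$ have size $2C_0M/N$. By \eqref{add}, $w:=\sum_jw^{(j)}$ solves \eqref{reduced} for $(\pi,g)$, and $\pi[b\cdot Dw/\lambda]=\pi^{(N)}$. All costs are at most $C^{N+1}K$.
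\end{proof}

\subsection{Reaching the Optimum}
We can now state the main result. Recall that $C$ depends only on $(c_0,B,\rho)$ in case (D), and only on $(\alpha,B)$ in case (M). In particular, it does not depend on the action space, and it depends on $d$ at most through $c_0$.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\lambda>0$, and set $K^*:=e^{C(1+R/\lambda)}$. The HJB equation \eqref{HJB} has a solution $v\in\Wc$, and its gradient is unique. Moreover:
\begin{enumerate}[\normalfont(i)]
\item The optimal policy $\pi^*=\Gamma(r+b\cdot Dv)$ belongs to $\Sc(1,K^*)$. That is, at every state, an action can be drawn from it exactly in at most $K^*$ steps on average.
\item The optimal value $V^*$ and the gradient $Dv$ belong to $\Sc(CR,K^*)$.
\item For $\eps,\delta\in(0,1)$, the number $V^*(x)$ can be estimated to within $\eps R$, with probability at least $1-\delta$, at cost $CK^*\eps^{-2}\ln(2/\delta)$.
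\end{enumerate}
\end{Theorem}

\begin{proof}
We enlarge the constant in $K^*$ finitely many times. Since $r\in\Sc(R,C)$ and $\one\in\Sc(1,C)$, Lemma~\ref{lem:exp} gives $\Gamma(r)\in\Sc(1,K^*)$ and $H(r)\in\Sc(R,K^*)$. Proposition~\ref{prop:sum}, applied to this pair, produces a solution $v$ of \eqref{HJB} with $Dv\in\Sc(CR,K^*)$ and $\pi^*\in\Sc(1,K^*)$. By Lemma~\ref{lem:verify}, $\pi^*$ is optimal.

Next, let $q^*=r+b\cdot Dv$. Lemmas~\ref{lem:algebra} and \ref{lem:exp} give
\begin{equation}\label{qH}
q^*,\ H(q^*)\in\Sc(CR,K^*).
\end{equation}
By Lemma~\ref{lem:verify}, an estimate of $H(q^*)$ at a point drawn from $\nu_x$ is an unbiased estimate of $V^*(x)$. This proves (ii), and (iii) follows from Hoeffding's inequality.

Finally, let $v'\in\Wc$ be another solution and $q':=r+b\cdot Dv'$. Then $v-v'$ solves \eqref{linear} with $g=0$ for the policy $\int_0^1\Gamma(q'+s(q^*-q'))\,ds$. By Remark~\ref{rem:linear} (i), $Dv=Dv'$.
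\end{proof}

\begin{Remark}\label{rem:sharp}
The order $\eps^{-2}$ cannot be improved, since estimating the mean of a bounded random variable is the special case of a constant reward. The exponential dependence on $R/\lambda$ is necessary as well. To see this, let $b=0$ and let $\mu$ be uniform on $n=\lfloor e^{R/\lambda}\rfloor$ actions. If $r=R$ at one action $i$ and $r=0$ elsewhere, then $\pi^*$ selects $i$ with probability at least $\frac12$. Hence, when $r=0$, an exact sampler must observe or return each $i$ with probability at least $\frac12$. Its cost is at least $n/2-1$.
\end{Remark}

\subsection{Low Temperatures}
The example in Remark~\ref{rem:sharp} has exponentially large Gibbs densities. Huang et al.\ \cite[Lemma 4.4]{HWZ} identify conditions under which such densities grow only polynomially, and use this to bound the entropy. We show that the same kind of bound controls the cost.

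We need the following theorem of Huber \cite{Huber}. {\it Let $a>1$ and $\eta\in(0,1)$. From a coin with unknown probability $p\le(1-\eta)/a$, one can produce a coin with probability $ap$ by using at most $9.5\,a/\eta$ flips on average.} His algorithm takes a bounded number of further steps per flip.

\begin{Lemma}\label{lem:log}
Let $\eta\in(0,1)$. If a function $p\ge\eta$ has a coin of cost $K$, then $\ln p\in\Sc(\ln(2/\eta),C\eta^{-2}K)$.
\end{Lemma}

\begin{proof}
Put $\theta:=1-\eta/2$ and $p':=(1-p)/\theta$. Then $p'\le1-\eta/2$, so Huber's theorem gives a coin for $p'$ of cost $CK/\eta$. Now apply Lemma~\ref{lem:algebra} (iii) to $-\ln p=\sum_{j\ge1}\theta^j(p')^j/j$, estimating $(p')^j$ by a product of $j$ flips. The claim follows from $\sum_j\theta^j/j=\ln(2/\eta)$ and $\sum_j\theta^j\le2/\eta$.
\end{proof}

\begin{Theorem}\label{thm:anneal}
Let Assumption~\ref{ass} hold and let $\lambda>0$. Suppose that, for a known $\Lambda\ge2$, the policy $\pi^*$ is bounded by $\Lambda$ at every temperature $\lambda'\ge\lambda$. Then, at temperature $\lambda$,
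\[
\pi^*\in\Sc(1,K),\qquad V^*\in\Sc(CR\ln\Lambda,K),\qquad\hbox{where}\quad K:=(2+R/\lambda)^{C\ln\Lambda}.
\]
\end{Theorem}

\begin{proof}
Let $n\ge0$ be the least integer with $2^n\lambda\ge R$, and put $\lambda_j:=2^{n-j}\lambda$. Write $v_j$, $q_j$, $H_j$, $\pi^*_j$ for $v$, $q^*$, $H(q^*)$, $\pi^*$ at temperature $\lambda_j$. We construct coins for $p_j:=\pi_j^*/(2\Lambda)$ recursively, and denote their costs by $K_j$.

By \eqref{qH}, $\ln\pi_0^*=(q_0-H_0)/\lambda_0\in\Sc(C,C)$. Lemma~\ref{lem:exp} (i) gives a coin for $e^{-C}\pi_0^*$. As $p_0\le\frac12$, we can rescale it to a coin for $p_0$, by thinning or by Huber's theorem. Thus $K_0\le C$.

Suppose that the coin for $p_j$ is available. Since $e^{q_j/\lambda_{j+1}}=(\pi_j^*)^2e^{H_j/\lambda_{j+1}}$, the function $v_j+w$ solves the HJB equation at temperature $\lambda_{j+1}$ whenever $w$ solves \eqref{reduced} at that temperature for
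\[
\pi:=(\pi_j^*)^2/Z,\qquad g:=\lambda_{j+1}\ln Z,\qquad\hbox{where}\quad Z:=\av{\one}{(\pi_j^*)^2}\ge1.
\]
Draw $u$ from $\mu$ and flip the coin for $p_j(x,u)$ twice. Both flips succeed with probability $Z/(4\Lambda^2)\ge1/(4\Lambda^2)$, and given this event, $u$ has density $\pi(x,\cdot)$. By rejection sampling and Lemma~\ref{lem:log},
\[
\pi\in\Sc(1,\Lambda^CK_j),\qquad g\in\Sc(C\lambda_{j+1}\ln\Lambda,\Lambda^CK_j).
\]
Proposition~\ref{prop:sum} now gives a solution $w$ with $h:=b\cdot Dw/\lambda_{j+1}\in\Sc(M,\Lambda^CK_j)$, where $M=C\ln\Lambda$.

It remains to normalize. By Lemma~\ref{lem:exp} (i), we have coins for $p:=p_j^2e^{h-M}$ and $\bar p:=\av{\one}{p}$. Note that
\[
\pi^*_{j+1}=p/\bar p,\qquad\bar p\ge\eta:=e^{-2M}/(4\Lambda^2)\ge\Lambda^{-C}.
\]
Lemma~\ref{lem:log} gives $\ln\bar p\in\Sc(\ln(2/\eta),\Lambda^CK_j)$. Applying Lemma~\ref{lem:exp} (i) to $-\ln\bar p$, we obtain a coin for $\eta/(2\bar p)$, and hence a coin for $\eta\pi^*_{j+1}/2$. Huber's theorem with $a=1/(\eta\Lambda)$ turns it into a coin for $p_{j+1}\le\frac12$. Therefore $K_{j+1}\le\Lambda^CK_j$. We have also shown that
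\[
H_{j+1}-H_j=\lambda_{j+1}\big(\ln\bar p+M+\ln(4\Lambda^2)\big)\in\Sc(C\lambda_{j+1}\ln\Lambda,\Lambda^CK_j).
\]

All costs are thus at most $\Lambda^{C(n+1)}$, and $n+1\le C\ln(2+R/\lambda)$. Rejection sampling with the coin for $p_n$ draws from $\pi^*$. Finally, $\sum_{j=1}^n\lambda_j\le2R$, so $H_n$ has size $CR\ln\Lambda$. The claim on $V^*$ follows from Lemma~\ref{lem:verify}.
\end{proof}

By the {\it unregularized} problem we mean \eqref{value} with $\lambda=0$, where the control may take any probability measure on $U$ as its value.

\begin{Corollary}\label{cor:anneal}
\begin{enumerate}[\normalfont(i)]
\item If $\mu$ is uniform on $m\ge2$ actions, then Theorem~\ref{thm:anneal} holds with $K=(2+R/\lambda)^{C\ln m}$. For $\eps\in(0,1)$, the optimal value of the unregularized problem can be estimated to within $\eps R$, with probability at least $\frac34$, at cost $(2+\eps^{-1}\ln m)^{C\ln m}$.
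\item Let $U\subset\R^\ell$, and let $b$ and $r$ be $\Theta$-Lipschitz in $u$. Suppose that every ball of radius $s\le1$ centered in $U$ has $\mu$-measure at least $\kappa_0s^\ell$. Then Theorem~\ref{thm:anneal} holds with $K=\exp(C'\ln^2(2+1/\lambda))$, where $C'$ depends only on $C$, $R$, $\Theta$, $\kappa_0$, and $\ell$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In (i), every density is bounded by $\Lambda=m$. The regularized and unregularized values differ by at most $\lambda\ln m$. Take $\lambda=\eps R/(2\ln m)$ and average $\lceil C\eps^{-2}\ln^2m\rceil$ independent estimates.

In (ii), Theorem~\ref{thm:main} gives $\|Dv\|\le CR$ at every temperature. Hence $q^*$ is Lipschitz in $u$ with constant $L:=\Theta(1+CR)$. Restrict the normalizing integral of $\pi^*(x,u)$ to the ball of radius $\lambda\wedge1$ around $u$. This gives $\pi^*\le e^L\kappa_0^{-1}(\lambda\wedge1)^{-\ell}$ at every temperature $\lambda'\ge\lambda$.
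\end{proof}

The hypotheses of (ii) follow from the Lipschitz and uniform cone conditions in \cite[Assumptions 4.1 and 4.2]{HWZ}.

\subsection{Discussion: Controlling the Diffusion Coefficient}
If $\sigma$ depends on the action, the Gibbs exponent contains $D^2v$. The counterpart of $I_\tau^z$ in \eqref{duhamel} then involves $\int_0^\tau D^2P_t\,dt$, which is unbounded on bounded functions. Our argument stops at this point, much as the estimates of \cite[Section 4.5]{HWZ} do. Although the PIA is now known to converge in that setting on a finite horizon \cite{DWYZ}, we do not know whether Theorem~\ref{thm:main} has a dimension-free analogue there.

\section{An Example without Entropy}\label{sec:example}
Take $\rho>0$, $b_0=0$, $\sigma=I$, and $U=[-1,1]^d$ with the uniform measure. Let the drift $b(x,u)=Bu/\sqrt d$ be known to the agent. The reward $r:\R^d\to[0,1]$ depends only on the state and is observed without noise, so no observation is needed to search the action space. For each $\lambda>0$, Theorem~\ref{thm:main} gives the cost $O(\eps^{-2})$ uniformly in $d$. We show that this fails for $\lambda=0$. The proof hides a target as in \cite{KMN}, with an error-correcting code in place of a tree.

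\begin{Proposition}\label{prop:lower}
Let $\lambda=0$, and let $\eps>0$ be so small that $d:=\big\lfloor\frac{B^2}{4\rho}\ln\frac1{3\eps}\big\rfloor\ge1$. Suppose that, for every Borel $r:\R^d\to[0,1]$, a procedure estimates $V^*(0)$ to within $\eps$ with probability at least $\frac34$. Then, for $r=0$, its expected number of observations is at least
\[
\tfrac13\,(3\eps)^{-B^2/(32\rho)}.
\]
\end{Proposition}

\begin{proof}
Let $\mathcal C\subset\{-1,1\}^d$ be a maximal set whose points differ pairwise in more than $d/4$ coordinates. The Hamming balls of radius $d/4$ around these points cover $\{-1,1\}^d$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-d/8}$ of all points. Hence $|\mathcal C|\ge e^{d/8}$.

For $\vartheta\in\mathcal C$, let $E_\vartheta$ be the set of $x\in\R^d$ such that $\vartheta_ix_i\le0$ for at most $d/8$ indices $i$. These sets are pairwise disjoint. Use the constant action $\vartheta$ from $X_0=0$, and let $t\ge T:=4d/B^2$. Then $\vartheta_iX_t^i$ is Gaussian, with mean at least twice its standard deviation, so it is nonpositive with probability less than $1/40$. By Markov's inequality, $X_t\in E_\vartheta$ with probability at least $4/5$. If $r$ is the indicator of $E_\vartheta$, it follows that
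\[
V^*(0)\ge\tfrac45e^{-\rho T}\ge\tfrac{12}5\eps>2\eps.
\]
For $r=0$, on the other hand, $V^*(0)=0$.

Run the procedure on these two rewards with the same internal randomness. With probability at least $\frac12$ both answers are accurate, and then they differ. This can happen only if the run for $r=0$ makes an observation in $E_\vartheta$. Summing over $\vartheta$, we see that this run makes at least $\frac12e^{d/8}$ observations on average. The claim follows from the definition of $d$ and $\frac12e^{-1/8}>\frac13$.
\end{proof}

Thus, without entropy, the Monte Carlo rate is lost as soon as $B^2>64\rho$, and no fixed power of $1/\eps$ suffices for all discount rates. Any positive temperature restores the exponent $2$.

\appendix
\section{Derivation of Lemma \ref{lem:jump} in the Mean-Reverting Case}\label{app}
We assume (M), and estimate differences of $w$ rather than its values. The tools are the reflection coupling of Lindvall and Rogers \cite{LR} and a concave distance as in Eberle \cite{Eberle}. The distance is used here to tilt the law of the coupling, which keeps all weights bounded.

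{\bf Step 1.} We choose the distance. Let $a:=4B$, $s_0:=2a/\alpha$, and $\eta:=\frac a2e^{-as_0}$, and set
\[
\psi(s):=2-e^{-as}+\eta s,\qquad s\ge0.
\]
This function is concave and increasing, with $\psi(s)\ge\max\{1,\eta s\}$. Moreover,
\[
2\psi''(s)+(a-\alpha s)\psi'(s)\le-a^2e^{-as}+\eta(a-\alpha s).
\]
The right-hand side is at most $-a\eta$ for $s\le s_0$, and at most $-\eta\alpha s/2$ for $s\ge s_0$. Hence there is $c\in(0,1]$, depending only on $(\alpha,B)$, such that
\[
2\psi''+(a-\alpha s)\psi'\le-c\psi.
\]
Since $\gamma\ge1\ge c$ and $\psi$ is concave, it follows that
\begin{equation}\label{psi}
\gamma\psi(s)-2\psi''(s)+\alpha s\psi'(s)\ge(\gamma+c)\psi(s)+4B\psi'(s)\ge(\gamma+c)\,\psi(s+2B/\gamma).
\end{equation}
For a function $\phi$ on $\R^d$, define
\[
\Delta_\psi\phi(y,y'):=\frac{\phi(y)-\phi(y')}{\psi(|y-y'|)}.
\]
As an operator on bounded functions, $\Delta_\psi\in\Sc(2,C)$. Also, $\Delta_\psi\phi$ is bounded whenever $\phi$ is Lipschitz.

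{\bf Step 2.} We represent $\Delta_\psi w$. Let $Y$ and $Y'$ be uncontrolled diffusions started at $y\ne y'$. Drive $Y'$ by the reflection of the noise of $Y$ across the hyperplane orthogonal to $y-y'$, until the time $\zeta$ at which they meet, and let them coincide afterwards. Before $\zeta$, the distance $S_t:=|Y_t-Y_t'|$ is a one-dimensional diffusion with generator $2\partial_s^2-\alpha s\partial_s$. Let $\theta$ be an independent exponential time of rate $\gamma$. It\^o's formula for $e^{-\gamma t}\psi(S_t)$, together with \eqref{psi} and $\psi\ge0$, gives
\begin{equation}\label{contract}
\E\big[\psi(S_\theta+2B/\gamma);\,\theta<\zeta\big]=\gamma\,\E\int_0^\zeta e^{-\gamma t}\psi(S_t+2B/\gamma)\,dt\le\frac{\gamma}{\gamma+c}\,\psi(|y-y'|).
\end{equation}
For every Borel $\phi$ of at most linear growth,
\begin{equation}\label{pair}
\Pi\phi(y)-\Pi\phi(y')=\E\big[e^{-\rho\theta}(\phi(Y_\theta)-\phi(Y'_\theta));\,\theta<\zeta\big].
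\end{equation}

Consider the law of $(Y_\theta,Y'_\theta)$ weighted by $e^{-\rho\theta}\psi(S_\theta+2B/\gamma)1_{\{\theta<\zeta\}}$. This is a known measure; denote its mass by $\mathfrak m$. Draw $(Z,Z')$ from its normalization, and apply one jump to each point:
\[
\widetilde Z:=Z+\beta(Z)/\gamma,\qquad\widetilde Z':=Z'+\beta(Z')/\gamma.
\]
Return the pair $(\widetilde Z,\widetilde Z')$ with the weight
\[
\omega:=\frac{\mathfrak m}{\psi(|y-y'|)}\cdot\frac{\psi(|\widetilde Z-\widetilde Z'|)}{\psi(|Z-Z'|+2B/\gamma)}.
\]
For $y=y'$, return the weight zero. The first factor in $\omega$ is at most $\gamma/(\gamma+c)$ by \eqref{contract}, and the second is at most one because $\psi$ is increasing. This procedure therefore defines an operator $Q\in\Sc(\gamma/(\gamma+c),CK)$, and \eqref{pair} shows that $\Delta_\psi\Pi Jw=Q\Delta_\psi w$. Omitting the jumps gives an operator $Q_0\in\Sc(1,C)$ with $\Delta_\psi\Pi k=Q_0\Delta_\psi k$.

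Now apply $\Delta_\psi$ to \eqref{renewal}. The constant term disappears and $\Delta_\psi w$ is bounded, so
\begin{equation}\label{diff}
\Delta_\psi w=\gamma^{-1}(I-Q)^{-1}Q_0\Delta_\psi k.
\end{equation}
By Lemma~\ref{lem:algebra}, the operator acting on $k$ has size $2(\gamma+c)/(\gamma c)\le4/c$ and cost $C\gamma K$.

{\bf Step 3.} We express the derivatives of $P_tw$ through $\Delta_\psi w$. By linearity, we may take $|z|=1$. Recall that $P_tw(x)=\E\,w(e^{-\alpha t}x+s_t\xi)$, where $\xi$ is a standard Gaussian vector and $s_t^2=(1-e^{-2\alpha t})/(2\alpha)$. For $t\le1$, we have $s_t\le1$ and $e^{-\alpha t}/s_t\le t^{-1/2}$. With $\xi':=\xi-2(z\cdot\xi)z$, Gaussian integration by parts and symmetry give
\[
z\cdot DP_tw(x)=\frac{e^{-\alpha t}}{2s_t}\,\E\Big[(z\cdot\xi)\,\psi(2s_t|z\cdot\xi|)\,\Delta_\psi w\big(e^{-\alpha t}x+s_t\xi,\ e^{-\alpha t}x+s_t\xi'\big)\Big].
\]
The right-hand side is a known kernel applied to $\Delta_\psi w$. Its total variation is at most $Ct^{-1/2}$, since $\psi$ grows linearly and $z\cdot\xi$ is a standard normal variable in every dimension. Composing this kernel with \eqref{diff} defines $T_t^1$.

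Finally, the commutation rule $DP_s=e^{-\alpha s}P_sD$ gives
\[
z'\cdot D^2P_tw\,z=e^{-\alpha t/2}\,z'\cdot DP_{t/2}\big(z\cdot DP_{t/2}w\big).
\]
Composing the first kernel in \eqref{smoothing} with $T^1_{t/2}$ defines $T_t^2$, which has size $C/t$ and cost $C\gamma K$. \qed

\end{document}
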